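# How Many FIFO Queues per Link Does Universal Max-Weight Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Universal Max-Weight (UMW) policy of Sinha and Modiano is throughput-optimal for any mix of unicast, anycast, broadcast and multicast traffic, but its packet scheduler uses one priority level for every hop of a route. We ask how few FIFO queues a link can keep if packets are assigned to queues by a static rule, one that depends on neither time nor the arrival rates. The worst-case answer is the Strahler number of the routing trees. With bounded i.i.d. arrivals, priority by Strahler order keeps UMW rate-stable, and hence throughput-optimal, in every wired or wireless network. Conversely, for every tree of Strahler number $s\ge2$ there is a directed wired network in which UMW, breaking ties toward fewer links, routes Bernoulli traffic on subdivisions of that tree. In this network, every work-conserving scheduler with $s-1$ statically assigned queues is unstable at some rate vector, and the load can be made arbitrarily small. For classes with at most $k$ destinations, $\lfloor\log_2k\rfloor+1$ queues therefore suffice. In the worst case this number is exactly optimal for prescribed routes, and optimal up to a constant factor for unrestricted routing.

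## I. Introduction

In the *Generalized Network Flow* problem, each packet travels from its source along a tree and is duplicated wherever the tree branches. The UMW policy [1] selects the trees and the active links by means of one virtual counter per link. It must also decide which waiting packet an active link transmits. For this it uses the Extended Nearest-To-Origin (ENTO) rule, which favors the packet that has made the fewest hops.

ENTO may need $|V|-1$ priority levels in a network with node set $V$. A switch port, however, usually offers a small fixed number of FIFO queues and a table that sorts packets into them. In this paper we determine how many such queues throughput-optimality requires. We first review the related work.

**Hop-count priorities** come from adversarial queueing theory [2]. They are used in [1] and in its extensions to computing networks [3], [4]. Their number grows with the length of the routes.

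**A single FIFO queue** is known to suffice in several models without duplication. Bramson [5] used an entropy function to prove stability of FIFO fluid networks in which service rates do not depend on the class. Bramson, D'Auria and Walton [6] treated switched networks under proportional scheduling. Ji, Joo and Shroff [7] combined shadow counters with per-link FIFO queues for unicast routes that form no loops.

**Instability of FIFO** at small loads is known when service times depend on the class [8], and when injections are adversarial [9], [10]. Neither feature is present in the model of [1], where packets have equal size and arrivals are i.i.d. These results also concern only one queue per link.

We show that the number of queues is governed by how the routes branch, and not by how long they are. The relevant measure is the *Strahler number*, introduced for river systems [11] and also found in register allocation [12]. Our contributions are as follows.

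1. **Fewer queues.** Priority by Strahler order gives the same rate-stability guarantee as ENTO. It uses one queue for unicast and anycast, and at most $\lfloor\log_2k\rfloor+1$ queues for $k$ destinations. Eight queues cover classes with up to 255 destinations in a network of any size.
2. **A matching converse for every tree shape.** On a suitable wired network, no scheduler with one queue fewer is throughput-optimal. The scheduler may use any static table designed for that network, and any work-conserving rule for choosing among its queues.
3. **No partial guarantee.** With one queue fewer, such schedulers cannot guarantee any positive fraction of the capacity region over all networks.

Section II describes the model, and Section III states the results. Sections IV and V prove achievability and the converse, and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

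### A. Network and Traffic Model

We use the model of [1]. The network is a finite directed graph $\mathcal G(V,E)$, initially empty. In each time slot, a set of links from a family $\mathcal M$ is activated, and each active link can transmit one packet. Every link belongs to some member of $\mathcal M$. In a *wired* network, all links are active in every slot.

There are finitely many classes. Class $c$ has a source, a set of destinations, and a set $\mathcal T^{(c)}$ of admissible routes. A route is a tree directed away from the source, all of whose leaves are destinations. Under *unrestricted routing*, as in [1], every such tree that reaches the required destinations is admissible. Under *prescribed routing*, each class has one admissible route.

The arrival vectors are bounded and i.i.d. over slots, with mean $\boldsymbol\lambda$. By *Bernoulli arrivals* we mean that the classes are also independent and each receives at most one packet per slot.

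Let $\overline\Lambda$ be the set of rate vectors that can be split among admissible routes so that the link loads are dominated by a point of $\operatorname{conv}(\mathcal M)$. Up to its boundary, this is the capacity region [1, Theorem 1]. We call $\boldsymbol\lambda$ *interior* if $(1+\delta)\boldsymbol\lambda\in\overline\Lambda$ for some $\delta>0$.

Let $Q(t)$ be the total physical backlog, and let $R^{(c)}(t)$ count the class $c$ packets fully delivered by time $t$. A policy is *throughput-optimal* if, for every interior $\boldsymbol\lambda$ and every $c$, we have $\liminf_t R^{(c)}(t)/t=\lambda^{(c)}$ almost surely.

### B. Routing and Link Activation

UMW maintains the virtual queues

$$\tilde Q_e(t+1)=\big(\tilde Q_e(t)+A_e(t)-\mu_e(t)\big)^+ .$$

Here $A_e(t)$ counts the new packets whose routes contain $e$, and $\mu_e(t)$ indicates whether $e$ is active. With link weights $\tilde Q_e(t)$, each new packet receives an admissible route of minimum weight, and an activation of maximum weight is used.

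Throughout, ties between routes are broken in favor of fewer links. Remaining ties are broken by a fixed order.

We use two facts from [1, proof of Theorem 2, and Lemma 1], whose proofs apply to any finite route sets. For interior $\boldsymbol\lambda$, there are constants $C,\epsilon>0$ such that

$$\mathbb E\big[\|\tilde{\boldsymbol Q}(t+1)\|_2^2-\|\tilde{\boldsymbol Q}(t)\|_2^2\,\big|\,\tilde{\boldsymbol Q}(t)\big]\le C-2\epsilon\sum_e\tilde Q_e(t). \tag{1}$$

Moreover, $\tilde Q_e(t)/t\to0$ almost surely.

### C. Scheduler-Space

**Definition 1.** A *$P$-queue scheduler* keeps $P$ FIFO queues at each link and has two components.

- The **classifier** is a table giving the queue that a class $c$ packet with route $T$ joins at link $e$. It may be designed for the given network and classes. It does not depend on time or on the arrival rates.
- The **arbiter** selects a nonempty queue whenever an active link holds a packet, and the first packet of that queue is transmitted. The arbiter may use any information.

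Packets joining a queue simultaneously are ordered by a fixed rule.

Strict priority, round robin and longest-queue-first are examples of arbiters. ENTO, with FIFO order among equal hop counts, is a $(|V|-1)$-queue scheduler.

## III. Overview of the Strahler Scheduler

The *children* of a link in a rooted tree are the links leaving its head. The *Strahler order* of a link is defined from the leaves upward:

- A link without children has order 1.
- Otherwise, let $j$ be the largest order of a child. The link has order $j$ if exactly one child has order $j$, and order $j+1$ if several do.

The Strahler number $s(T)$ is the largest order of a link of $T$. By induction, a link of order $j$ leads to at least $2^{j-1}$ leaves. A *subdivision* of $T$ replaces its links by directed paths, and has the same Strahler number.

**Definition 2.** The *Strahler scheduler* puts a packet into queue $j$ at link $e$ if $e$ has order $j$ in the packet's route. An active link serves its nonempty queue of highest index.

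The source can compute the orders in linear time when it selects the route.

> **Theorem 1.** In every wired or wireless network, with any route sets and any interior $\boldsymbol\lambda$, UMW with the Strahler scheduler satisfies $Q(t)/t\to0$ almost surely. In particular, it is throughput-optimal. It uses at most $s$ queues per link if the selected routes have Strahler number at most $s$.

To state the converse, we say that a network *$\rho$-collapses* if $Q(t)\to\infty$ almost surely and, with positive probability,

$$\liminf_{t\to\infty}\frac{Q(t)}t>0\qquad\text{and}\qquad\sum_c\liminf_{t\to\infty}\frac{R^{(c)}(t)}t\le\rho\sum_c\lambda^{(c)} .$$

> **Theorem 2.** Let $\Gamma$ be a rooted tree with $s(\Gamma)\ge2$, and let $0<\rho<1$. There is a wired network with finitely many multicast classes and unrestricted routing that has the following properties under UMW with Bernoulli arrivals.
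>
> (a) At all arrival rates, every selected route is a subdivision of $\Gamma$.
>
> (b) For every $P$-queue scheduler with $P<s(\Gamma)$, there is a rate vector $\boldsymbol\lambda\in\rho\overline\Lambda$ at which the network $\rho$-collapses.
>
> The same holds with prescribed routing, and in that case the destinations of each class can be taken to be just the leaves of its route.

> **Corollary 3.** Let $P^*(k)$ be the least $P$ such that every network with at most $k$ destinations per class has a $P$-queue scheduler that makes UMW throughput-optimal.
>
> - Under prescribed routing, $P^*(k)=\lfloor\log_2k\rfloor+1$.
> - Under unrestricted routing, $P^*(k)\le\lfloor\log_2k\rfloor+1$ and $P^*(k)=\Omega(\log k)$.

## IV. Throughput-Optimality of the Strahler Scheduler

### A. Fluid Limits of a FIFO Queue

We use fluid limits in the standard way [13]. A cumulative count $F(t)$ is replaced by $F(rt)/r$, and $r\to\infty$. All our counts have bounded increments. Hence every sequence of scaled sample paths has a subsequence that converges, uniformly on compact sets, to nondecreasing Lipschitz functions vanishing at 0.

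**Lemma 1.** *Consider a FIFO queue that transmits in every slot available to it, unless it is empty. Suppose that in a fluid limit its cumulative number of available slots is $\mu t$, with $\mu>0$. Let its streams have inputs $X_\alpha$ and outputs $Y_\alpha$, and put $U=\sum_\alpha X_\alpha$. Then*

$$Y_\alpha(\varphi(t))=X_\alpha(t),\qquad\text{where}\quad\varphi(t)=\max_{0\le s\le t}\Big[s+\frac{U(t)-U(s)}\mu\Big]. \tag{2}$$

*Proof.* See Appendix A. ∎

Thus $\varphi(t)$ is the departure time of fluid that enters at time $t$. The map $\varphi$ is Lipschitz and nondecreasing, with $\varphi(0)=0$ and $\varphi(t)\ge t$.

Let $h(x)=x\ln x-x+1$, which is nonnegative and vanishes only at $x=1$. For a cumulative flow $F$ with nominal rate $a>0$, define

$$\mathcal H_F(t)=\int_0^t a\,h\big(F'(s)/a\big)\,ds .$$

The next inequality is the entropy calculation of Bramson [5]. We include a proof in our notation.

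**Lemma 2.** *In Lemma 1, suppose the streams have nominal rates $a_\alpha>0$ with $\sum_\alpha a_\alpha\le\mu$. Then*

$$\sum_\alpha\mathcal H_{Y_\alpha}(t)+\mu\int_0^t h(\varphi'(s))\,ds\le\sum_\alpha\mathcal H_{X_\alpha}(t).$$

*Proof.* See Appendix B. ∎

A FIFO queue therefore creates no entropy. Duplication does, since both copies inherit the entropy of the original stream. The Strahler scheduler sends every additional copy to a lower priority level, from which it cannot affect the level that produced it.

### B. Proof of Theorem 1

The virtual queues form a Markov chain that does not depend on the packet scheduler. By (1) and Foster's criterion, this chain almost surely enters a positive recurrent class. The ergodic theorem then shows that, almost surely, class $c$ packets are assigned to route $T$ at some long-run rate $a_{c,T}$, and link $e$ is active at some long-run rate $\mu_e$. Since $\tilde Q_e(t)/t\to0$,

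$$\sum_{(c,T):\,e\in T}a_{c,T}\le\mu_e\qquad\text{for all }e. \tag{3}$$

Fix such a sample path and any fluid limit of it. A *stream* is a triple $(c,T,e)$ with $e\in T$, and its nominal rate is $a_{c,T}$. Streams of rate zero carry no fluid and are discarded. We show, by downward induction on the order $j$, that every stream has output $a_{c,T}\,t$.

Assume this for all orders above $j$. At link $e$, queue $j$ may use the active slots left over by the higher queues. In the limit these accumulate at a constant rate $\mu_e'$. By (3), $\mu_e'$ is at least the total nominal rate of the streams in queue $j$. So Lemma 2 applies at every link carrying a stream of order $j$.

The input of a stream of order $j$ has one of two forms.

- It comes from the source, or from a parent link of higher order. Then it equals $a_{c,T}\,t$ and has zero entropy.
- It is the output of a parent link of order $j$.

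A link of order $j$ has at most one child of order $j$. Hence each output of order $j$ occurs at most once as an input of order $j$. The total input entropy at this level is therefore at most the total output entropy. Summing Lemma 2 over the links gives

$$\sum_e\mu_e'\int_0^t h(\varphi_e'(s))\,ds\le0 .$$

It follows that $\varphi_e(t)=t$ at each of these links. By (2), every output of order $j$ equals its input. Following each route from its source completes the induction.

All queues thus vanish in every fluid limit, so $Q(t)/t\to0$. Every undelivered packet has a copy in some queue. The strong law of large numbers now gives $R^{(c)}(t)/t\to\lambda^{(c)}$. ∎

## V. Necessity of the Strahler Number

We first construct a configuration that is unstable when all its packets use the same queue. We then build a network in which every classifier with too few queues creates a copy of this configuration.

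### A. An Unstable System of Forks

A *fork system* consists of finitely many *shared links* and finitely many classes. Each class is specified by three lists of shared links, called its *stem*, *left branch* and *right branch*. No link occurs twice in the lists of one class. The stem may be empty.

A *realization* of a fork system is a wired network with one prescribed tree per class, subject to the following conditions:

- The shared links in each tree are exactly those in its lists, and each list occurs in order along a directed path.
- Both branches lie below the stem, and no link of one branch lies below a link of the other.
- Every other link belongs to at most one of the trees.

**Proposition 4.** *For every $\rho\in(0,1)$ there is a fork system with the following property. Every realization admits Bernoulli arrivals that load each link by at most $\rho$, and under which the network with one FIFO queue per link $\rho$-collapses.*

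*Proof.* See Appendix C. ∎

### B. Forks of One Color

**Lemma 3.** *If the links of $\Gamma$ are colored with fewer than $s(\Gamma)$ colors, then there are links $w_0,w_1,w_2$ of one color such that $w_1$ and $w_2$ lie below $w_0$, and neither lies below the other.*

*Proof.* We show by induction on $j$ that such a triple exists whenever a link $w$ of order $j$ and its descendants use fewer than $j$ colors. The case $j=1$ is vacuous.

For $j>1$, move down from $w$ if necessary, so that $w$ has two children of order $j-1$. Consider the two subtrees that begin with these children. If the color of $w$ occurs in both, we have the triple. Otherwise one of them uses fewer than $j-1$ colors, and the induction hypothesis applies. ∎

### C. Proof of Theorem 2

Take the fork system of Proposition 4. Suppose it has shared links $1,\dots,m$, has $K$ classes, and has lists of length at most $l$. Let $|\Gamma|$ be the number of links of $\Gamma$, and set

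$$q=s(\Gamma)|\Gamma|^3,\qquad n_1=ql,\qquad n_2=mq\,n_1^{\,l}.$$

**The template.** Replace each link $w$ of $\Gamma$ by a path containing *marked* links $(w,x,y)$, for $1\le x\le n_1$ and $1\le y\le n_2$. They occur along the path in lexicographic order of $(x,y)$. Put two unmarked links before the first marked link, between consecutive ones, and after the last.

We call $x$ the *row* and $y$ the *column*. Give the $M=|\Gamma|n_1n_2$ marked links a *rank order* in which smaller columns come first.

**The network.** Take a large, linearly ordered *pool* of node-disjoint links. For each $M$-element subset of the pool, create a class $c$ and a copy $T_c$ of the template. The marked links of $T_c$, in rank order, are the links of that subset, in pool order. All other nodes of $T_c$ are new.

The network is the union of these trees. The source of $c$ is the root of $T_c$, and its destinations are all other nodes of $T_c$.

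**Part (a).** We show by induction on time that UMW routes class $c$ on $T_c$. As long as it does so, each link outside the pool has at most one virtual arrival per slot, so its virtual queue stays at zero.

The head of a pool link has no other incoming link. Hence every admissible route for $c$ contains all pool links of $T_c$, and $T_c$ has minimum weight.

Every link outside $T_c$ has an endpoint outside $T_c$. Any other admissible route thus has more nodes, and so more links. The tie-breaking rule therefore selects $T_c$.

**Part (b).** Fix a classifier with $P<s(\Gamma)$ queues. Color each $M$-subset of the pool by the list of queues that its class uses on its marked links. There are at most $s(\Gamma)^M$ colors.

Ramsey's theorem [14] states that any coloring of the $M$-subsets of a sufficiently large set, with a given number of colors, has a subset of any prescribed size whose $M$-subsets all share one color. So, if the pool is large enough, it contains such a subset $H$ of size $n_2(2MK+1)$. The required pool size does not depend on the classifier. All classes whose pool links lie in $H$ use the same queue $\chi(w,x,y)$ at the marked link $(w,x,y)$.

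For each cell $(x,y)$, apply Lemma 3 to the coloring $\chi(\cdot,x,y)$ of $\Gamma$. Label the cell by the resulting triple and its queue. There are at most $q$ labels, so each column has $l$ cells with a common label. There are at most $qn_1^{\,l}$ possibilities for this label and these rows. Hence there are rows $x_1<\dots<x_l$ and distinct columns $y_1,\dots,y_m$ whose cells all have one label, say $(w_0,w_1,w_2;j)$.

Divide $H$ into $n_2$ consecutive blocks of size $2MK+1$, one for each column. Identify shared link $e$ with the middle element of block $y_e$. For each class of the fork system, place the marked links of the template in $H$ as follows.

- If the $i$th link of its stem is $e$, place $(w_0,x_i,y_e)$ on shared link $e$. Treat the left and right branches in the same way, using $w_1$ and $w_2$.
- Place every other marked link on an unused element of its column's block, other than the middle one, preserving the rank order.

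No shared link is repeated within a class, so the first rule fixes at most one marked link per column. There are $MK$ elements on each side of a middle element, so the second rule can always be followed.

We have selected $K$ classes of the network whose trees realize the fork system. Give them the rates from Proposition 4, and give all other classes rate zero. Then $\boldsymbol\lambda\in\rho\overline\Lambda$.

Every packet at a shared link joins queue $j$, and every other link carries at most one class. The arbiter therefore never has a choice. The network evolves as a single-queue FIFO network, and it $\rho$-collapses.

For prescribed routing, take $\mathcal T^{(c)}=\{T_c\}$ and let the destinations be its leaves. The proof of (b) is unchanged. ∎

### D. Proof of Corollary 3

A route with at most $k$ leaves has Strahler number at most $\lfloor\log_2k\rfloor+1$. Theorem 1 gives both upper bounds.

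For the lower bounds, let $\Gamma$ be one link followed by a complete binary tree with $2^{s-1}$ leaves, so that $s(\Gamma)=s$. Under prescribed routing with $k\ge2$, apply Theorem 2 with $s=\lfloor\log_2k\rfloor+1$. The case $k=1$ is trivial.

Under unrestricted routing, fix $\rho=1/2$, which fixes $m$ and $l$. Each class in the construction then has $O(M)=2^{O(s)}$ destinations, and $s$ queues are needed. ∎

## VI. Conclusion

With static classification, the Strahler number of the routes is the worst-case number of FIFO queues per link that UMW needs. This reduces the number of priority levels from linear in the route length to at most logarithmic in the number of destinations.

Like the guarantee for ENTO in [1], Theorem 1 concerns rate stability and gives no delay bound. The networks in Theorem 2 are very large, and the unstable rates are chosen after the classifier. It remains open whether fewer queues suffice when the classifier is randomized, varies in time, or is tuned to known arrival rates.

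## Appendix

### A. Proof of Lemma 1

In the limit, Lindley's recursion gives the total output

$$D(t)=\min_{0\le s\le t}\,[U(s)+\mu(t-s)].$$

Evaluate this at time $\varphi(t)$. By the definition of $\varphi$, the minimum over $s\le t$ equals $U(t)$. Terms with $s>t$ are at least $U(t)$. Thus $D(\varphi(t))=U(t)$.

In the packet system, the arrivals by time $t$ and the departures by time $t'$ are initial segments of the same FIFO order. One of these sets contains the other, so

$$|Y_\alpha(t')-X_\alpha(t)|\le|D(t')-U(t)|.$$

This inequality passes to the limit. Taking $t'=\varphi(t)$ proves (2). ∎

### B. Proof of Lemma 2

By (2), $X_\alpha'=(Y_\alpha'\circ\varphi)\,\varphi'$ almost everywhere on $\{\varphi'>0\}$, and $X_\alpha'=0$ wherever $\varphi'=0$. With the convention $0\ln0=0$, a change of variables gives

$$\mathcal H_{Y_\alpha}(\varphi(t))=\mathcal H_{X_\alpha}(t)+\int_0^t\big[-X_\alpha'\ln\varphi'+a_\alpha(\varphi'-1)\big]\,ds .$$

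Almost everywhere on $\{\varphi(s)>s\}$ we have $U'=\mu\varphi'$. Almost everywhere on $\{\varphi(s)=s\}$ we have $\varphi'=1$. In both cases $U'\ln\varphi'=\mu\varphi'\ln\varphi'$. Summing over $\alpha$,

$$\sum_\alpha\mathcal H_{Y_\alpha}(\varphi(t))=\sum_\alpha\mathcal H_{X_\alpha}(t)-\mu\int_0^th(\varphi')\,ds-\Big(\mu-\sum_\alpha a_\alpha\Big)(\varphi(t)-t).$$

The lemma follows because $\varphi(t)\ge t$ and each $\mathcal H_{Y_\alpha}$ is nondecreasing. ∎

### C. Proof of Proposition 4

A burst that enters a link too quickly is stretched, while the traffic just behind it is delayed and compressed. We arrange for earlier bursts to compress a steady flow into a new burst, which is then duplicated and used in the same way. Delaying a flow at successive links is a familiar device in worst-case FIFO constructions [9], [10], [15]. Here the network must produce the timing itself.

Notation in this appendix is local. Let $\eta>0$ be a sufficiently small rational number, and put $\beta=\eta^2$ and $\omega=\eta^3$. All constants in $O(\cdot)$ are absolute.

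#### 1) Parameters

Set $\ell_0=1/2$ and $o_1=1$. For $j\ge1$, define

$$f_j=\tfrac34\big(\ell_{j-1}-\tfrac12\big),\quad \ell_j=o_j-f_j,\quad d_j=\ell_j-\ell_{j-1},\quad o_{j+1}=o_j+\lceil o_j/100\rceil .$$

Thus $\ell_1=1$, $\ell_2=13/8$, $\ell_3=69/32$, and $f_{j+1}-f_j=\frac34d_j$. We claim that

$$d_j\ge\ell_j/404\quad(j\ge1),\qquad 0.53\,\ell_j\le f_j+\tfrac12\quad(j\ge2). \tag{4}$$

Put $\sigma_1=1$ and $\sigma_j=o_j-o_{j-1}$. These numbers are nondecreasing, and $d_{j+1}=\sigma_{j+1}-\frac34d_j$. Induction gives $\sigma_j/4\le d_j\le\sigma_j$. Since $\sigma_j\ge o_j/101$ and $\ell_j\le o_j\le\frac74\ell_j$, the first claim follows.

The second claim is checked directly for $j=2,3$. For $j\ge4$ it follows from $\ell_j\le1.02\,\ell_{j-1}+1$ and $\ell_{j-1}\ge2$.

By (4), we have $\ell_j\to\infty$, $\ell_j\le2\ell_{j-1}$, and $\sum_{i=0}^j\ell_i\le404\,\ell_j$.

Choose a large integer $J$, truncate these sequences at $J$, and put $\kappa=\omega/\ell_J$. We define *gates* $1,\dots,I$. Gate $i$ has a stage index $j(i)$, an integer *offset* $o_i$, and a value $f_i=o_i-\ell_{j(i)}$. Write $\ell^i=\ell_{j(i)}$ and $d^i=d_{j(i)}$.

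For $i\le J$, take $j(i)=i$ and keep the values above. The remaining gates are called *holding gates*. To obtain their stage indices, go through the $j\le J$ with $d_j\ge8$ in decreasing order, using each one $\lfloor\eta\ell_J/(25\ell_j)\rfloor$ times. Choose each new integer offset so that

$$d^i/4\le f_{i+1}-f_i\le3d^i/4. \tag{5}$$

Stop at the first $I$ with $\kappa f_I\ge3\ln(1/\omega)$.

For large $J$, this point is reached. Indeed, each $j$ with $3232\le\ell_j\le\eta\ell_J/25$ contributes at least $\eta\omega/10^5$ to $\kappa\sum_id^i/4$, and the number of such $j$ tends to infinity with $J$.

For all $i<I$, both (5) and $\ell^{i+1}\le2\ell^i$ hold. Define

$$\vartheta_1=\tfrac12,\qquad\vartheta_i=0.52\,\ell_{\min(i,J)}\ \ (i\ge2),\qquad\theta_i=\begin{cases}\vartheta_i,&i\le J,\\ \eta\vartheta_J,&i>J.\end{cases}$$

For $i\ge2$, (4) and (5) give

$$\vartheta_i\le\tfrac{52}{53}\big(f_i+\tfrac12\big),\qquad\sum_{k\le i}\ell^k=O\big(f_i+\tfrac12\big). \tag{6}$$

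Let $b=\lfloor f_I\rfloor$ and $B=\max_io_i$, so that $b\le B\le b+\ell_J+1$. Choose an integer $p$ that is not an offset and satisfies

$$\beta\le\kappa(b-p)\le2\beta .$$

This range contains at least $\beta/\kappa-1$ integers. Any offsets in it belong to holding gates, whose values $f_i$ are at least 2 apart, so there are at most $(\beta+\omega)/(2\kappa)+1$ of them. Hence $p$ exists. Since $0<o_i<2p$, no offset is divisible by $p$.

Finally, put $L=B-p+\lceil\ell_J\rceil+1$. Then $\beta\le\kappa(L-1)\le\kappa L\le3\beta$.

#### 2) The fork system

There are $p$ *groups*, indexed modulo $p$. Choose a positive integer $W$ that makes all the following sizes integers. Each group $g$ has:

- *stages* $j=1,\dots,J$, where stage $j$ consists of $2W/(\kappa\ell_j)$ new shared links;
- *gates* $i=1,\dots,I$, where gate $i$ consists of $W/(\kappa\theta_i)$ of the links in stage $j(i)$ of group $g-o_i$;
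- for each holding gate, a *shaper* consisting of $W/(\kappa\vartheta_J)$ new shared links.

We take all gates to be disjoint, which is possible for the following reason. Gate 1 fills a stage of index 1. In a stage of index $j\ge2$, gate $j$ takes a fraction $25/26$ of the links, and the holding gates together take at most $1/26$.

Group $g$ has one *regular class* for every combination of the following choices.

- The stem uses one link from each of the group's gates $I,I-1,\dots,1$, in this order. Immediately before each holding gate, it uses one link of that gate's shaper.
- In each of the group's stages $1,\dots,J$, the left and right branches use an ordered pair of distinct links.

The group also has one *starter class*, with empty stem, for every choice of the branches. No class repeats a link, because no offset is divisible by $p$.

The regular classes of a group share a total rate $W$ equally. Each starter has rate $1/N$, where $N$ is a large integer chosen last. Every link then has load at most $3\omega\le\rho$.

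Fix a realization. An unshared link receives at most one packet per slot, so it adds only a constant delay, which vanishes in fluid limits.

Each integer $m$ denotes a *generation*, associated with group $m\bmod p$. For this group, define the following cumulative counts.

- $Z_m(t)$ counts the packets that have reached the node where their two branches separate, divided by $W$.
- $X_{m,j}(t)$ counts the copies of these packets that have left stage $j$, divided by $2W$. We set $X_{m,0}=Z_m$.
- $Y_{m,i}(t)$ counts the group's regular packets that have entered its gate $i$, divided by $W$.

Consider a fluid limit in which, within each group, the regular classes have equal arrival functions, and so do the starters. By (2), the flow of a class into a link depends only on its arrival function and on the links it has already crossed. All combinations of choices occur, so each stage, gate and shaper divides its input equally among its links.

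Thus a link in stage $j$ of group $m$ receives $\kappa\ell_jX_{m,j-1}$ from that group. If the link belongs to gate $i$ of group $m+o_i$, it also receives the *stem input* $\kappa\theta_iY_{m+o_i,i}$. Because of the shaper, the stem input to a link of a holding gate has rate at most $\eta$.

All links of one gate or shaper have the same map (2). Composing these maps, let $u_{m,i}(x)$ be the time at which regular fluid arriving at time $x$ enters gate $i$. Let $u_{m,0}(x)$ be the time at which it leaves gate 1. These functions are continuous and nondecreasing, and they vanish at 0.

#### 3) From one burst to the next

Given positive times $\tau_m$, put

$$a_m=\tau_{m-L},\qquad t_{m,j}=\tau_m\big(1+\kappa(\ell_{j-1}+d_j/8)\big).$$

The following conditions describe a burst of generation $m$ at time $\tau_m$:

- **(F1)** $|\ln(\tau_m/\tau_{m-1})-\kappa|\le\eta\kappa$.
- **(F2)** $Z_m(\tau_m)\le5\beta\tau_m$.
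- **(F3)** $Z_m\big(\tau_m+\kappa(x+\eta\tau_m)/2\big)\ge x$ for $0\le x\le a_m$.
- **(F4)** $Y_{m,j}(t_{m-o_j,j})\le5\beta\tau_{m-o_j}$ for $1\le j\le J$.

**Lemma 4.** *Consider a fluid limit as above. Let group $g$ have total regular arrivals $W(t-z_g)^+$ and total starter arrivals $WS_g(t)$, where $S_g\le z_g$. Suppose that:*

- *(F1) holds for all $m<n$, and (F2)–(F4) hold for $n-B\le m<n$;*
- *$z_m\le\tau_{m-b}$ for $n\le m<n+p$, and $S_n(\tau_{n-1})=z_n$.*

*Then there is a time $\tau_n$ for which (F1)–(F4) hold at $m=n$ with strict inequalities.*

*Proof.* Define $\tau(s)$ by interpolating $\ln\tau_m$ linearly for $s\le n-1$, and put $\tau(s)=\tau_{n-1}e^{\kappa(s-n+1)}$ for larger $s$. Write $\bar\tau=\tau(n)$. By (F1), we have $(1-4\beta)\tau_m\le a_m\le\tau_m$ for $m<n$, and

$$\tau(s+v)=\tau(s)\big(1+\kappa v(1+O(\eta))\big)\qquad(|v|\le11\ell_J). \tag{7}$$

We also use $e^{-\kappa p(1-\eta)}\le\omega^2$.

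**Step 1: Earlier bursts hold back later generations.** Put $e_j=\eta\sum_{i=0}^j\ell_i\le404\eta\ell_j$. For $n-B\le m<n$ and $0\le j\le J$, let $\mathsf A(m,j)$ be the statement

$$X_{m,j}(\tau_m+\kappa\ell_jx+\kappa e_j\tau_m)\ge x\qquad(0\le x\le a_m).$$

By monotonicity, it implies

$$s\le\tau_m+\kappa\ell_jX_{m,j}(s)+\kappa e_j\tau_m\qquad\text{whenever }X_{m,j}(s)<a_m. \tag{8}$$

Since $e_{j-1}\le d_j/8$, the statement $\mathsf A(m,j-1)$ also implies $X_{m,j-1}(t_{m,j})\ge a_m$.

For $n\le m<n+p$, put

$$c_{m,i}=m-f_i-d^i=(m-o_i)+\ell_{j(i)-1},$$

and let $\mathsf B(m,i)$ be the statement

$$u_{m,i}(\tau_{m-b})\ge\tau(c_{m,i}+d^i/6).$$

When $m-o_i<n$, the right side exceeds $t_{m-o_i,j(i)}$, by (4) and (7). The statement $\mathsf B(m,I)$ holds because $b\le f_I$. We claim that, for $i\ge2$,

$$\mathsf B(m,i)\ \text{ and }\ \mathsf A(m-o_i,j(i)-1)\quad\Longrightarrow\quad\mathsf B(m,i-1). \tag{9}$$

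Write $m'=m-o_i$, and take $s=\tau_{m'}$ in (2). By (F2), the fluid that arrived at time $\tau_{m-b}$ leaves gate $i$ no earlier than

$$\tau_{m'}+\kappa\ell^i(a_{m'}-5\beta\tau_{m'})\ge\tau\big(m-f_i-O(\eta)\ell^i\big).$$

By (5), $m-f_i\ge c_{m,i-1}+d^{i-1}/4$. Since $\ell^i=O(d^{i-1})$, this proves (9).

We now prove $\mathsf A(m,j)$ for all $m\ge n-B$ with $m+\ell_j<n+\frac12$, by induction on $m+\ell_j$. For $j=0$ it is (F3). For $j\ge1$, we first check that

$$Y_{m+o_j,j}(t_{m,j})\le5\beta\tau_m. \tag{10}$$

If $m+o_j<n$, this is (F4). Otherwise, note that $c_{m+o_j,i}<m+\ell_j$ for every $i>j$. The induction hypothesis and (9) then give $\mathsf B(m+o_j,j)$. Hence the left side of (10) is at most $\tau_{m+o_j-b}\le\omega\tau_m$.

Fix $0<x\le a_m$, and let $t$ be the first time at which $X_{m,j-1}(t)=x$. Then $t\le t_{m,j}$. By (8) and continuity, every $s\le t$ satisfies

$$s+\kappa\ell_j\big(x-X_{m,j-1}(s)\big)\le\tau_m+\kappa\ell_jx+\kappa e_{j-1}\tau_m .$$

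At any link of stage $j$, adding the stem input during $[s,t]$ raises this bound by at most $\eta\kappa\ell_j\tau_m$:

- In gate $j$, this follows from (10).
- In a holding gate with $s\ge\tau_m$, the stem input is at most $\eta(t-s)\le\eta\kappa\ell_j\tau_m$.
- In a holding gate with $s<\tau_m$, use instead $s+\eta(t-s)\le\tau_m+\eta\kappa\ell_j\tau_m$.

Thus $\varphi(t)\le\tau_m+\kappa\ell_jx+\kappa e_j\tau_m$ at every link of the stage. This proves $\mathsf A(m,j)$.

By (9), $\mathsf B(n,i)$ now holds for every $i$. For $n<m<n+p$, take the largest $i$ with $c_{m,i}\ge n+\frac12$. It exists because $c_{m,1}=m-\frac12$. Applying (9) to the gates of larger index gives $\mathsf B(m,i)$, and therefore

$$Z_m(t)\le\tau_{m-b}\qquad\text{for }t\le\tau(n+\tfrac12),\quad n<m<n+p. \tag{11}$$

**Step 2: Generation $n$ reaches gate 1 in time.** Write $u_i=u_{n,i}$ and $m_i=n-o_i$. The competing traffic at gate $i$ satisfies

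$$X_{m_i,j(i)-1}(t)\le a_{m_i}+R_i\qquad\text{for }t\le h_i, \tag{12}$$

with the following choices.

- If $o_i<p$, take $h_i=\tau(n+\frac12)$ and $R_i=O(\omega)\bar\tau$. This follows from (11) for generation $m_i+p$, since $L+p-b=O(\ell_J)$.
- If $o_i>p$, take $h_i=\tau_{n+p-B}$ and $R_i=5\beta\bar\tau$. This follows from (F2) for generation $m_i+p$.

Put

$$T_i=\tau_{m_i}\big(1+\kappa\ell^i(1+404\eta)\big)=\tau\big(n-f_i+O(\eta)\ell^i\big).$$

If $u_i(x)\le h_i$, the fluid that arrived at time $x$ leaves gate $i$ by time

$$\max\Big\{T_i+\kappa\theta_ix,\ \max_{x'\le x}\big[u_i(x')+\kappa\theta_i(x-x')\big]\Big\}+\kappa\ell^iR_i. \tag{13}$$

To see this, write the time $s$ in (2) as $u_i(x')$ with $x'\le x$. If $X_{m_i,j(i)-1}(s)<a_{m_i}$, then (8) and (12) give the first term. Otherwise (12) gives the second.

For $i\ge1$, define $E_{i,k}=\sum_{i<k'\le k}\kappa\ell^{k'}R_{k'}$ and

$$V_i(x)=\max\Big\{x+E_{i,I},\ \max_{i<k\le I}\big[T_k+\kappa\vartheta_kx+E_{i,k}\big]\Big\}.$$

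Let $x_0=\tau_{n-L+1}$, which lies between $(1-4\beta)\bar\tau$ and $(1-\beta/2)\bar\tau$. We claim that

$$V_i(x)\le\bar\tau+\kappa x/2-\kappa\bar\tau/70\qquad(0\le x\le x_0), \tag{14}$$

$$V_i(x_0)\le h_i. \tag{15}$$

We first bound the error terms. By (4) and (5), the gates with $f_k>p-\ell_J$ satisfy $\sum\kappa\ell^k=O(\beta)$. They include all gates with $o_k>p$, and together they contribute $O(\beta^2)\bar\tau$. By (6), the other gates contribute $O(\omega)\kappa(f_k+\frac12)\bar\tau$ to $E_{i,k}$.

Every affine term of $V_i$ has slope at least $\kappa/2$. So it suffices to check (14) for each term at a single point $x\ge x_0$.

- At $x=x_0$, the first term is at most $\big(1-\beta/2+O(\omega\ln(1/\omega))\big)\bar\tau\le(1-\kappa)\bar\tau$.
- Suppose $f_k\le10\ell_J$, and put $F=f_k+\frac12\ge\frac78$. By (6) and (7), term $k$ at $x=\bar\tau$ is at most
$$\bar\tau\Big(1+\kappa\big(\tfrac12-\tfrac F{53}+O(\eta)F\big)\Big)\le\bar\tau\big(1+\tfrac\kappa2-\tfrac\kappa{70}\big).$$
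- Suppose $f_k>10\ell_J$, and put $y=\kappa f_k\in(10\omega,\,4\ln(1/\omega)]$. Term $k$ at $x=\bar\tau$ is at most $\bar\tau\big(e^{-y/2}+\omega+O(\omega)y\big)\le\bar\tau$. For $y\le1$, the last step uses $e^{-y/2}\le1-y/3$.

This proves (14), and hence (15) when $o_i<p$.

If $o_i>p$, every $k>i$ has $f_k>p-\ell_J$ and $T_k\le\omega\bar\tau$. Therefore $V_i(x_0)\le x_0+O(\beta^2)\bar\tau$. On the other hand, the definition of $L$ gives $h_i\ge(1+\omega/2)x_0$. Since $\beta^2=\eta\omega$, (15) follows.

Downward induction on $i$ now gives

$$u_i(x)\le V_i(x)\qquad(0\le x\le x_0). \tag{16}$$

Indeed, (15) permits the use of (13) at each gate. Every slope in $V_i$ is at least $\kappa\theta_i$, so the inner maximum in (13) is at most $V_i(x)$. For $i>J$, every slope in $V_i$ is also at least $\kappa\vartheta_J$, so by (2) the shaper before gate $i$ preserves the bound. The induction starts from $V_I(x)=x$.

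**Step 3: The new burst.** Let $\varphi$ be the map (2) of gate 1 of generation $n$. The total input to each of its links is $\kappa Z_{n-1}+\kappa Y_{n,1}/2$. Put $t^*=t_{n-1,1}$, and define $\tau_n=\varphi(t^*)$.

Taking $s=\tau_{n-1}$ in (2) gives

$$\tau_n\ge\tau_{n-1}\big(1+\kappa(1-9\beta)\big).$$

For an upper bound, (11) gives $Z_{n-1}(t^*)\le\tau_{n-1}$, and $\mathsf B(n,1)$ gives $Y_{n,1}(t^*)\le\omega\tau_{n-1}$. By (8), times $s$ with $Z_{n-1}(s)<a_{n-1}$ contribute at most

$$\tau_{n-1}\big(1+\kappa(1+\eta/2+\omega)\big)$$

to the maximum in (2). By (12), the other times contribute at most $t^*+O(\omega)\kappa\bar\tau$, which is smaller. Thus (F1) holds strictly.

The statements $\mathsf B(n,j)$ bound both $Z_n(\tau_n)$ and the left sides of (F4) by $\tau_{n-b}$. So (F2) and (F4) hold strictly.

Finally, let $x\le x_0$. We claim that

$$u_0(x)\le\tau_n+\kappa x/2+\kappa R_1 .$$

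This is clear if $u_1(x)\le t^*$. Otherwise, consider the maximum defining $\varphi(u_1(x))$. For $s\le t^*$, use the definition of $\tau_n$ and (12). For $s>t^*$, use (12), (14), (16), and the inequality $\bar\tau(1-\kappa/70)\le\tau_n$.

Since $R_1\le\eta\tau_n/4$ and all starter fluid of the group has already arrived, we obtain

$$Z_n\big(\tau_n+\kappa(x+\eta\tau_n/2)/2\big)\ge x\qquad(0\le x\le x_0).$$

As $x_0>a_n$, applying this at a slightly larger value of $x$ gives (F3) strictly. ∎

#### 4) Return to the stochastic network

Set $\tau_m=Ne^{\kappa m}$ for $m<0$. For $0\le g<p$, set $z_g=\tau_{g-b}$.

Define $S_g$ as follows. It starts at zero. For each $m\in[-B,-1]$ congruent to $g$, it rises with slope $2/\kappa$ from time $\tau_m$ until it reaches the value $\tau_{m+p-b}$. At all other times it is constant. Each rise ends by time $\tau_m(1+\kappa/2)$, and the final value is $z_g$.

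Let $\mathcal E_N$ be the event that both of the following hold.

- Up to time $N$, the cumulative arrivals of each class equal the integer part of its equal share of $W(t-z_g)^+$ if it is regular, or of $WS_g(t)$ if it is a starter.
- For every $t\ge N$, the number of arrivals of each class in $[N,t)$ is within $t^{2/3}$ of its mean.

Each group has at least $2W/\kappa$ classes of either kind, so the first condition requires at most one packet per class per slot. It therefore has positive probability. The second condition is independent of the first. By Hoeffding's inequality and a union bound, its probability tends to 1 as $N\to\infty$. Thus $\Pr(\mathcal E_N)>0$ for large $N$.

On $\mathcal E_N$, for large $N$, conditions (F2)–(F4) hold for $-B\le m<0$. The starters supply (F3), because $\tau_{m+p-b}>a_m$. By time $\tau_m$, the group's starter arrivals are at most $W\tau_{m-b}$ and its regular arrivals are at most $2\beta W\tau_m$. These bounds give (F2) and (F4).

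We claim that for large $N$, on every sample path in $\mathcal E_N$, the sequence $(\tau_m)$ can be continued forever subject to (F1)–(F4).

Suppose not. Then there are values $N\to\infty$, sample paths in $\mathcal E_N$, and indices $n=n(N)\ge0$ at which a valid sequence cannot be continued. Scale time and counts by $\tau_{n-1}$, which tends to infinity. Pass to a subsequence along which:

- $n\bmod p$ is constant;
- all scaled counts converge, as do the scaled $z_g$ and $S_g$;
- each ratio $\tau_{n-k}/\tau_{n-1}$, $k\ge1$, converges.

The arrival fluctuations and the starter rate $1/N$ vanish in this limit. Since (F1)–(F4) are closed conditions, the limit satisfies the hypotheses of Lemma 4. The lemma supplies a next time with strict inequalities. By uniform convergence, the corresponding unscaled time satisfies (F1)–(F4) for large $N$ in the subsequence. This contradiction proves the claim.

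Fix such an $N$. On $\mathcal E_N$, the times $\tau_n$ tend to infinity. Let $t\in[\tau_{n-1},\tau_n]$. Group $n$ has received at least $(1-o(1))W\tau_{n-1}$ regular packets by time $t$. By (F2), at most $5\beta W\tau_n$ of them have reached the node where their branches separate. Hence $\liminf_tQ(t)/t>0$.

Applying (F2) along the generations of each group also shows that the regular classes satisfy

$$\sum_c\liminf_t R^{(c)}(t)/t\le5\beta pW.$$

Their total arrival rate is $pW$, and the starters' total rate tends to zero as $N$ grows. For small $\eta$ and large $N$, this gives the required throughput bound.

It remains to show that $Q(t)\to\infty$ almost surely. From any state with at most $K$ packets, a bounded run of slots without arrivals empties the network, after which a time shift of $\mathcal E_N$ may occur. So, whenever $Q(t)\le K$, the conditional probability that $Q\to\infty$ is at least a positive constant depending only on $K$.

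By Lévy's zero–one law, this conditional probability converges to the indicator of the event $\{Q\to\infty\}$. The event that $Q(t)\le K$ infinitely often therefore has probability zero. Since $K$ is arbitrary, the proof is complete. ∎
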